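# Kaleidoscopes In Place: A Threshold for the Expansion of Structured Linear Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A kaleidoscope matrix (K-matrix) represents an $n\times n$ linear map as a corner of a product of butterfly matrices of size $en$. Known constructions use expansion $e=2$ for Toeplitz matrices, $e=4$ for sparse matrices, and unbounded $e$ for general circuits. We ask how much expansion is needed, and find a threshold at $e=2$. Every map with a circuit of size $n\,\mathrm{polylog}\,n$ and polylogarithmic depth has a representation with $n^{1+o(1)}$ parameters at $e=2$, with $n^{3/2+o(1)}$ at any fixed $e\in(1,2)$, and with $n^{12/7+o(1)}$ at $e=1$. For $e\in(1,2)$, the exponent $3/2$ is optimal among constructions that use the map as a black box. Sparse matrices attain this exponent with no expansion at all. In particular, every invertible matrix with $s$ nonzeros can be reduced to the identity by $\tilde O(s^{3/2})$ elementary row operations, whatever its sparsity pattern.

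## 1 Introduction

Fast algorithms for linear maps usually need more memory than their input occupies. The kaleidoscope hierarchy of Dao et al. (2020) makes this explicit through two parameters. The *width* counts butterfly matrices, and the *expansion* measures how far the input is padded with zeros. Their main theorem represents a circuit with $s$ gates using expansion $O(s/n)$.

Their experiments, however, use expansion at most 2, which the theorem does not cover. Without expansion, their only bound for a matrix with three nonzeros per row is the one valid for all matrices, which needs at least $n^2$ parameters. The natural approach to this case is Gaussian elimination. It also needs quadratically many operations, because most sparse patterns of sufficiently large constant degree fill in under every elimination order (Lipton et al., 1979).

This raises three questions. (i) Does a *fixed* expansion suffice for all structured matrices? (ii) Does structure still save parameters when there is *no* expansion? (iii) At what expansion does the behavior *change*?

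In Section 2 we answer (i) and (ii) affirmatively. In Section 3 we show that the change occurs at 2, in two precise senses. The table gives the resulting parameter counts. Its second column concerns circuits of size $n\,\mathrm{polylog}\,n$ and polylogarithmic depth.

| Expansion | Circuits | $O(n)$ nonzeros | Black-box lower bound |
|---|---|---|---|
| $e=2$ | $n^{1+o(1)}$ | $\tilde O(n)$ | none (one query suffices) |
| fixed $e\in(1,2)$ | $n^{3/2+o(1)}$ | $\tilde O(n^{3/2})$ | $\Omega(n^{3/2})$ |
| $e=1$ | $n^{12/7+o(1)}$ | $\tilde O(n^{3/2})$ | $\Omega(n^{3/2})$ |

All representations are exact. To our knowledge, the last row contains the first bounds of the form $n^{2-\Omega(1)}$ for factoring either class into elementary matrices. Earlier work, including the ideas we borrow, is discussed in Appendix A.

## 2 Reducing the expansion of all K-matrices

### 2.1 Background: width and expansion

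We work over $\mathbb F\in\{\mathbb R,\mathbb C\}$. Logarithms are in base 2, $\mathrm{nnz}$ counts nonzero entries, and $\tilde O$ hides a fixed power of the logarithm of the dimension.

**The hierarchy.** Let $N$ be a power of 2. A *butterfly factor matrix* with block size $k$ is an $N\times N$ block diagonal matrix whose $k\times k$ blocks each consist of four diagonal quadrants. A *butterfly matrix* is a product of such factors with block sizes $N,N/2,\dots,2$. The class $(\mathcal{BB}^*)^w$ consists of the products of $w$ matrices $M_1M_2^*$, where $M_1,M_2$ are butterfly matrices.

An $n\times n$ matrix is in $(\mathcal{BB}^*)^w_e$ if it is the upper-left corner of a member of $(\mathcal{BB}^*)^w$ of size $N=en$. This representation has $4wN\log N$ parameters. We allow fractional $e$: padding dimension 768 to 1024 gives $e=4/3$.

**Known representations.** We use three results of Dao et al. (2020).

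- Permutation matrices are in $\mathcal{BB}^*$ (their Theorem 2).
- An $N\times N$ matrix with at most $N$ nonzeros is in $(\mathcal{BB}^*)^4$ (their Lemma I.1).
- A matrix with a linear circuit of size $s$ and depth $d$ is in $(\mathcal{BB}^*)^{O(d)}_{O(s/n)}$ (their Theorem 1).

### 2.2 Expansion can be traded for width

**Theorem 1.** *Let $M\in(\mathcal{BB}^*)^w_e$ be $n\times n$, and put*
$$W=(20e)^{\lceil\log(2w\log(en))\rceil}.$$
*Let $e'\ge1$ be such that $e'n$ is a power of 2. Then $M\in(\mathcal{BB}^*)^{w'}_{e'}$, where*

*(a) $w'=O(W)$ if $e'\ge2$;*

*(b) $w'=\tilde O\big((e'-1)^{-3/2}\sqrt{Wn}\big)$ if $1<e'<2$;*

*(c) $w'=\tilde O(W^{2/7}n^{5/7})$ if $e'=1$.*

For constant $e$, the quantity $W$ is polynomial in $w\log n$. Hence all constant expansions from 2 upward give the same matrices at polylogarithmic width. If $w$ and $e$ are both polylogarithmic, then $W=2^{O((\log\log n)^2)}$, which gives the second column of the table.

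Part (a) applies the three-register technique of Ben-Or and Cleve (1992). The main work is in (b), where there is no room to hold both an input and an output.

We first build a reversible variant $T$ of a Gauss–Seidel sweep. It uses few additional coordinates, it is cheap to apply in place, and $T-I$ equals $M\oplus I$ up to cheap invertible factors. In a suitable block Krylov basis, $T-I$ is bidiagonal apart from a correction of small rank. We then swap the Krylov coordinates into a small register one group at a time, act on them there, and swap them back. These swaps need only powers of $T$ and Toeplitz products.

### 2.3 Sparse matrices need no expansion

**Theorem 2.** *Let $M$ be an $n\times n$ matrix with at most $s$ nonzeros, where $n\le s\le n^2$, and put*
$$d=\min\{s^{3/2}/n,\ (sn)^{1/3}\}.$$
*If $n$ is a power of 2, then $M\in(\mathcal{BB}^*)_1^{\tilde O(d)}$. For every $n$, if $M$ is invertible, then it is a product of $\tilde O(nd)$ elementary matrices.*

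The number of row operations is thus $\tilde O(\min\{s^{3/2},s^{1/3}n^{4/3}\})$. This is polynomially below $n^2$ whenever $s$ is.

An unexpanded representation can be inverted factor by factor. Improving the exponent $3/2$ for $s=O(n)$ would therefore give circuits of size $n^{3/2-\Omega(1)}$ for the inverses of all such matrices. The best bound we know for that problem, even with unlimited workspace, is $\tilde O(n^{3/2})$ (Eberly et al., 2007).

Theorems 1 and 2 are proved in Appendices B–D.

## 3 The threshold is at expansion two

### 3.1 Black-box constructions

A *program with $Q$ queries on $N$ coordinates* is a function $\Phi$ of an $n\times n$ matrix $X$, given by the upper-left $n\times n$ corner of
$$G_Q(I+U_QXV_Q)\,G_{Q-1}\cdots G_1(I+U_1XV_1)\,G_0 .$$
Here $G_j$ is $N\times N$, $U_j$ is $N\times n$, and $V_j$ is $n\times N$. These matrices may be singular, and they may depend arbitrarily on the target matrix $M$.

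The program has *$P$ parameters* if their entries generate a field of transcendence degree at most $P$ over $\mathbb Q$. This includes any construction with $P$ adjustable weights outside the queries. Fixed rational matrices are free. We charge $n$ for each query.

**Theorem 3.** *Let the entries of $M$ be algebraically independent over $\mathbb Q$, and let $n\le N\le(2-\delta)n$ with $\delta>0$. Every program with $\Phi(M)=M$ satisfies*
$$P+n(Q+1)>\delta n^{3/2}/20 .$$
*For each fixed $\varepsilon>0$, if also $n\le(1-\varepsilon)N$, there is such a program with $P+nQ=\tilde O(n^{3/2})$.*

At $N=2n$, one query and no parameters suffice. The optimal cost therefore drops from $\tilde\Theta(n^{3/2})$ to $O(n)$ at expansion 2.

### 3.2 Differentiable constructions

The same threshold appears with no black-box assumption if the weights must depend differentiably on the target. Let $M(\theta)$ be the K-matrix whose factors have entries $\theta$.

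**Theorem 4.** *Let $n\le N\le2n-3$, and let the width be arbitrary. Whenever $M(\theta_0)=0$, there are nonzero vectors $x,y$ such that the gradient of $y^\top M(\theta)x$ vanishes at $\theta_0$. Consequently, no assignment $A\mapsto\theta(A)$ with $M(\theta(A))=A$ for all Toeplitz $A$ is differentiable at $A=0$.*

By contrast, the construction for Theorem 1(a) makes the new weights affine functions of the old ones. Theorems 3 and 4 are proved in Appendix E.

## 4 Conclusion

Expansion 2 preserves an almost linear parameter count for low-depth circuits of nearly linear size. Smaller expansions, including none, still give a polynomial saving over dense matrices.

Three limitations remain. At $e=1$, our exponent $12/7$ for general circuits does not match the lower bound $3/2$. Theorem 3 concerns black-box constructions and does not separate the classes $(\mathcal{BB}^*)^w_e$ unconditionally. Finally, the results concern exact arithmetic, and we make no claim of numerical stability.

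## A Related Work

### A.1 In-place linear maps

Over $\mathbb F_2$, Patel et al. (2003) factor every invertible matrix into $O(n^2/\log n)$ elementary matrices. Jiang et al. (2020) and Folkertsma et al. (2026) give optimal tradeoffs between depth and workspace. These are worst-case bounds over all matrices and do not exploit structure. Nested dissection (Lipton et al., 1979) exploits sparsity, but requires small separators.

Dumas and Grenet (2024) give fast in-place algorithms for accumulating products into an output array. Cook et al. (2025) use a Krylov basis to overwrite $x$ by $Mx$ with polynomially much borrowed memory. They also observe that in-place computation leads to inversion. Their results concern space and do not give subquadratic operation counts.

### A.2 Techniques used here

Lemma B.1 combines the commutator of Ben-Or and Cleve (1992) with a splitting of the intermediate coordinates similar to that of Barnes et al. (1998). Borrowing occupied registers and restoring them is the idea of catalytic computation (Buhrman et al., 2014).

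The closest antecedent of our main construction is Eberly et al. (2007). They balance block Krylov steps against a block Hankel product to apply a sparse inverse, without restricting the workspace to fewer than $2n$ coordinates. We use their projection (Lemma D.3) and the same kind of balance. We also use the normal form of Brunovský (1970). What we add is the reversible sweep and the in-place passage from $T$ to $T-I$.

Lemma E.1 is inspired by lower bounds for oracle algorithms with advice (Yao, 1990), especially the presampling method of Unruh (2007). Transcendence degree takes the place of entropy.

## B Depth, Shears, and Closure Lemmas

In Appendices B–D, the number of coordinates $N$ is fixed and need not be a power of 2. We assume $N\ge2^{12}$, since Gaussian elimination handles bounded $N$.

A *layer* is an $N\times N$ matrix that acts on disjoint sets of at most two coordinates. The *depth* $\mathsf d(E)\ge1$ is the least number of layers whose product is $E$. For a smaller square matrix $A$, we write $\mathsf d(A)$ for $\mathsf d(A\oplus I)$. The remaining coordinates may thus be borrowed, but must be restored.

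Depth is subadditive under products and is preserved by inversion. Diagonal matrices have depth 1. Permutations, being products of two involutions, have depth at most 2.

If $N$ is a power of 2, a layer is a butterfly factor matrix of block size 2 conjugated by a permutation. Hence
$$E\in(\mathcal{BB}^*)^{3\mathsf d(E)}.$$
Also, an invertible $E$ is a product of $O(N\mathsf d(E))$ elementary matrices. It therefore suffices to bound depth.

A *register* is an ordered list of coordinates. For disjoint registers $x,y$, the *shear* $y\mathrel{+}=Ax$ adds $Ax$ to $y$ and changes nothing else. For a matrix $A$ of any size, let $\sigma(A)\ge1$ be the largest depth of a shear by a submatrix of $A$ with at most $N/3$ rows and columns.

Since $\lfloor N/3\rfloor\ge N/4$, any shear by a submatrix of $A$ has depth at most $16\sigma(A)$. Inverting a shear shows that $\sigma(-A)=\sigma(A)$.

**Lemma B.1.**

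*(i) $\sigma(A+B)\le\sigma(A)+\sigma(B)$.*

*(ii) If $A$ has $L$ columns, then $\sigma(AB)\le2\lceil4L/N\rceil(\sigma(A)+\sigma(B))$.*

*(iii) If $A$ is a product of $k$ matrices of size $L\times L$, each with at most $c$ nonzeros per row and column, then $\sigma(A)\le c\,(4\lceil4L/N\rceil)^{\lceil\log k\rceil}$.*

*Proof.* For (i), compose the two shears.

For (ii), let $x,y,z$ be disjoint registers. The sequence
$$z\mathrel{+}=Bx;\qquad y\mathrel{+}=Az;\qquad z\mathrel{-}=Bx;\qquad y\mathrel{-}=Az\tag{1}$$
performs $y\mathrel{+}=ABx$ and restores $z$. Split the $L$ inner indices into at most $\lceil4L/N\rceil$ groups of size at most $N/3$. Apply (1) to the submatrices belonging to each group.

For (iii), König's edge-coloring theorem writes each factor as a sum of $c$ matrices with at most one nonzero per row and column. A shear by such a matrix is one layer. Now apply (ii) along a balanced binary tree. ∎

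**Lemma B.2.** *Let $A$ have at most $N$ rows and columns.*

*(i) $\sigma(A)=\tilde O(1+\mathrm{nnz}(A)/N)$.*

*(ii) If $A$ is an array of $k$ Toeplitz blocks, each with at most $\ell\le N$ rows and columns, then $\sigma(A)=\tilde O(1+k\ell/N)$.*

*Proof.* For (i), split $A$ into summands with at most $N$ nonzeros, and pad them to the least power of 2 that is at least $N$. Each is then in $(\mathcal{BB}^*)^4$. By Lemma B.1(iii), each has $\sigma=\tilde O(1)$.

For (ii), split the blocks into batches of at most $\lfloor N/\ell\rfloor$. The contribution of a batch is $RCR'$, where $C$ is the direct sum of its blocks and $R,R'$ have at most $N$ nonzeros.

Embed each block in a circulant whose order is the least power of 2 that is at least $2\ell$. By the FFT, $C$ is a submatrix of a product of $O(\log N)$ complex matrices of size at most $4N$, with at most two nonzeros per row and column. Over $\mathbb R$, replace each complex entry by its real $2\times2$ representation. Lemma B.1 and part (i) now give $\sigma(RCR')=\tilde O(1)$. ∎

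**Lemma B.3.**

*(i) Every $a\times a$ matrix, $a\le N$, has depth $\tilde O(1+a^2/N)$. If it is invertible and bidiagonal, it has depth $\tilde O(1)$.*

*(ii) If $\operatorname{rank}(E-I)\le b$ with $b\ge1$, then $\mathsf d(E)=\tilde O(b)$.*

*Proof.* By Gaussian elimination with complete pivoting, a square matrix is a product of two permutations, a diagonal matrix, and two unit triangular matrices. So for (i) it suffices to treat an invertible lower triangular matrix. Split it into halves:
$$\begin{bmatrix}L_1&0\\C&L_2\end{bmatrix}=\begin{bmatrix}L_1&0\\0&L_2\end{bmatrix}\begin{bmatrix}I&0\\L_2^{-1}C&I\end{bmatrix}.$$
Recurse on $L_1$ and $L_2$. The shears at one level of the recursion use disjoint coordinates, so they combine into one shear. We obtain a diagonal matrix and $\lceil\log a\rceil$ shears, each by a matrix with at most $a^2$ nonzeros. In the bidiagonal case each $C$ has at most one nonzero, so the bound $a^2$ improves to $a$. Apply Lemma B.2(i).

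For (ii), assume the rank is exactly $b$. After reordering coordinates, $E=I+\left[\begin{smallmatrix}I_b\\R\end{smallmatrix}\right]F$. Conjugating by the shear $\left[\begin{smallmatrix}I&0\\R&I\end{smallmatrix}\right]$ gives a matrix of the form
$$\begin{bmatrix}F_1&F_2\\0&I\end{bmatrix}=\begin{bmatrix}I&F_2\\0&I\end{bmatrix}\begin{bmatrix}F_1&0\\0&I\end{bmatrix}.$$
Both $R$ and $F_2$ have at most $bN$ entries, and $F_1$ is $b\times b$. Apply Lemma B.2(i) and part (i). ∎

**Lemma B.4.** *Let $A$ be an invertible submatrix of a square matrix $M$ of size at most $N$, and let $S$ be its Schur complement. Then*
$$\mathsf d(M)\le3\mathsf d(A)+\mathsf d(S)+O(\sigma(M)).$$

*Proof.* Permute $A$ into the upper-left corner. With $S=D-CA^{-1}B$,
$$\begin{bmatrix}A&B\\C&D\end{bmatrix}=(A\oplus I)\begin{bmatrix}I&0\\C&I\end{bmatrix}(A^{-1}\oplus S)\begin{bmatrix}I&B\\0&I\end{bmatrix}(A\oplus I).\qquad∎$$

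## C K-Matrices and Sparse Matrices with Small Expansion

For $0<\varepsilon\le1$, define
$$t_\varepsilon(A)=\min\{\sigma(A)/\varepsilon,\ \ 1/\varepsilon+\mathrm{nnz}(A)/N\}.$$
This quantity is at least 1 and does not increase on passing to a submatrix. For $A$ of size at most $N$ it is at most $2N/\varepsilon$. Together with Lemma B.2(i), this gives
$$\sigma(A)=\tilde O(t_\varepsilon(A)),\qquad t_\varepsilon(A)=O\big(\varepsilon^{-1}\sqrt{t_\varepsilon(A)N}\big).\tag{2}$$

Theorems 1 and 2 rest on the following result, proved in Appendix D.

**Proposition 5.** *If $A$ is $n\times n$ with $n\le(1-\varepsilon)N$, then $\mathsf d(A)=\tilde O\big(\varepsilon^{-1}\sqrt{t_\varepsilon(A)N}\big)$.*

**Corollary C.1.** *For every $N\times N$ matrix $M$ and $0<\varepsilon\le1$,*
$$\mathsf d(M)=\tilde O\big(\varepsilon^{-1}\sqrt{t_\varepsilon(M)N}+\varepsilon^2N\big).$$
*The last term can be omitted if $\operatorname{rank}M\le(1-\varepsilon)N$.*

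*Proof.* Take an invertible submatrix of size $\min\{\operatorname{rank}M,\lfloor(1-\varepsilon)N\rfloor\}$, possibly empty. Its Schur complement is zero if $\operatorname{rank}M\le(1-\varepsilon)N$, and otherwise has size at most $\varepsilon N+1$. Combine Lemma B.4, Proposition 5, Lemma B.3(i), and (2). ∎

*Proof of Theorem 1.* Put $N=e'n$. The matrix $M$ is a submatrix of a product of $2w\log(en)$ matrices of size $en$, each with at most two nonzeros per row and column. Since $4\lceil4en/N\rceil\le20e$, Lemma B.1(iii) gives $\sigma(M)\le2W$.

For (a), let $x$ be the first $n$ coordinates and $y$ the next $n$. Perform $y\mathrel{+}=Mx$ and swap $x$ with $y$. The result has depth $O(W)$ and upper-left corner $M$. Every weight in this construction is a constant or, up to sign, an entry of an original factor.

For (b), apply Proposition 5 with $\varepsilon=1-1/e'\ge(e'-1)/2$ and $t_\varepsilon(M)\le2W/\varepsilon$.

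For (c), Lemma B.3(i) suffices if $W\ge N$. Otherwise Corollary C.1 gives depth $\tilde O(\varepsilon^{-3/2}\sqrt{WN}+\varepsilon^2N)$. Take $\varepsilon=(W/N)^{1/7}$. ∎

*Proof of Theorem 2.* Put $N=n$ and $k=s/N$, so $1\le k\le N$. We first show that $\mathsf d(M)=\tilde O(k^{3/2}\sqrt N)$, which is the bound $\tilde O(s^{3/2}/n)$. If $\operatorname{rank}M\le N/2$, this follows from Corollary C.1 with $\varepsilon=1/2$.

Otherwise, a nonzero term of a largest nonzero minor provides more than $N/2$ nonzero entries in distinct rows and columns. Fewer than $N/8$ rows, and fewer than $N/8$ columns, contain more than $8k$ nonzeros. Discard the entries in those rows and columns. At least $N/4$ candidates remain.

Repeatedly select a candidate $(i,j)$ and remove all candidates $(i',j')$ with $M_{ij'}\ne0$ or $M_{i'j}\ne0$. Each selection removes at most $16k$ candidates. We can therefore make $a=\lceil N/(64k)\rceil$ selections, and they form an invertible diagonal submatrix.

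Its Schur complement has size $N-a$ and at most $s+a(8k)^2\le66s$ nonzeros. Apply Proposition 5 to it with $\varepsilon=1/(64k)$, so that $t_\varepsilon=O(k)$. Lemma B.4 gives the claimed depth.

It remains to obtain the bound $(sN)^{1/3}=k^{1/3}N^{2/3}$. For $k\le N^{1/7}$, the first bound is no larger. For $k>N^{1/7}$, take $\varepsilon=(k/N)^{1/6}$ in Corollary C.1. Then $t_\varepsilon(M)\le2k$, and both terms are $O(k^{1/3}N^{2/3})$. ∎

## D Computing with Few Spare Coordinates

For $1\le b\le p$, let $v$ be the $p\times b$ matrix with $v_{iq}=1$ if $i\equiv q\pmod b$, and $v_{iq}=0$ otherwise. Denote its columns by $v_q$.

Call a $p\times p$ matrix $T$ *$(b,m)$-spanning* if the columns of $v,Tv,\dots,T^{m-1}v$ span $\mathbb F^p$, and the same holds for $T^\top$. This is an open condition on $T$.

Proposition 5 follows from two lemmas.

**Lemma D.1.** *Let $A$ be invertible of size $kh$, let $p=(k+1)h\le N$, and let $1\le b\le p$. There are invertible $p\times p$ matrices $T,\Lambda_1,\Lambda_2$ such that*
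$$A\oplus I_h=\Lambda_1(T-I)\Lambda_2$$
*and $T$ is $(b,2\lceil p/b\rceil)$-spanning. All three have depth $\tilde O(\min\{k\sigma(A),\,k+\mathrm{nnz}(A)/N\})$.*

**Lemma D.2.** *Let $T$ be an invertible $(b,m)$-spanning matrix of size $p$. Suppose $p+2h\le N$ and $2m\le h$, and put $g=\lceil b/\lfloor h/(2m)\rfloor\rceil$. Then*
$$\mathsf d(T-I)=\tilde O\big(g^2m\,\mathsf d(T)+b^2m/N+b\big).$$

*Proof of Proposition 5.* It suffices to treat invertible $A$. Indeed, a largest invertible submatrix of a singular $A$ has zero Schur complement, so Lemma B.4 and (2) reduce the singular case to this one.

Put $t=t_\varepsilon(A)$ and $b=\lceil\varepsilon^{-1}\sqrt{tN}\rceil$. If $b\ge n$, Lemma B.3(ii) gives the result. Otherwise $b<N$, and so $\varepsilon N>\sqrt N$.

Put $h=\lfloor\varepsilon N/4\rfloor\ge\varepsilon N/8$ and $k=\lceil n/h\rceil=O(1/\varepsilon)$. Extend $A$ by an identity block to size $kh$. This adds at most 1 to $\sigma(A)$ and at most $h$ to $\mathrm{nnz}(A)$. With $p=(k+1)h$, we have $b\le p$ and $p+2h\le n+4h\le N$.

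Lemma D.1 provides $T,\Lambda_1,\Lambda_2$ of depth $\tilde O(t)$, with
$$m=2\lceil p/b\rceil\le4N/b\le4\varepsilon\sqrt N\le h/2.$$
The last inequality uses $N\ge2^{12}$. Moreover, $g\le1+4bm/h=O(1/\varepsilon)$. Lemma D.2 now gives
$$\mathsf d(A)=\tilde O(\varepsilon^{-2}tN/b+b)=\tilde O(b).\qquad∎$$

### D.1 A reversible sweep

We need Theorem 2.1 of Eberly et al. (2007). We include their argument, since we do not assume that $b$ divides $p$.

**Lemma D.3.** *If all leading principal minors of a $p\times p$ matrix $C$ are nonzero, then $DCD$ is $(b,\lceil p/b\rceil)$-spanning for some invertible diagonal $D$.*

*Proof.* Invertibility and the two spanning conditions are Zariski open in $D$. It suffices to show that each can be satisfied separately, and by symmetry we consider only the first spanning condition.

Induct on $m=\lceil p/b\rceil$. The case $m=1$ is immediate. For $m>1$, let $C'$ be the leading block of size $(m-1)b$, and let $D'$ be given by induction. Take $D=D'\oplus0$. Since $D'C'D'$ is invertible, the columns of $(DCD)^jv$ for $1\le j<m$ span the first $(m-1)b$ coordinate directions. The columns of $v$ project onto the remaining ones. ∎

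*Proof of Lemma D.1.* Choose a permutation $\Pi$ such that all leading principal minors of $\Pi A$ are nonzero. Apply Lemma D.3 to $\Pi A\oplus I_h$. We obtain invertible diagonal matrices $D,D_0$ such that, with $A'=D\Pi AD$, the matrix $A'\oplus D_0^2$ is $(b,\lceil p/b\rceil)$-spanning.

Use registers $x=(x_1,\dots,x_k)$ and $r$, where $r$ and each $x_i$ have length $h$. Let $(\nabla x)_i=x_i-x_{i-1}$, with $x_0=0$. For a scalar $\tau\ne0$, put $B=\tau\nabla A'$, with $h\times h$ blocks $B_{ij}$. Define $T$ by the program
$$r\leftarrow-\tau D_0^2r;\qquad\text{for }i=1,\dots,k:\quad r\mathrel{+}=(Bx)_i;\quad x_i\mathrel{+}=r .$$
Each instruction uses the current contents of the registers. Each is invertible, so $T$ is invertible.

*Factorization.* From now on $(x,r)$ denotes the input. Let $d_i$ be the amount added to $x_i$, and put $d_0=-\tau D_0^2r$. Then
$$d_i=d_{i-1}+(Bx)_i+\sum_{1\le j<i}B_{ij}d_j,\tag{3}$$
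and $(T-I)(x,r)=(d_1,\dots,d_k,\ d_k-r)$.

Define $\Lambda_1$ by the following steps on this output.

1. Negate the last register and add $d_k$ to it. This recovers $r$.
2. For $i=k,\dots,1$, subtract $d_{i-1}+\sum_{1\le j<i}B_{ij}d_j$ from block $i$. The needed values are still available, with $d_0$ obtained from $r$. By (3), the result is $(Bx,r)$.
3. Undo $\nabla$ by $k-1$ block additions, and then undo $\tau D\Pi$.

The result is $(ADx,r)$. Taking $\Lambda_2=D^{-1}\oplus I_h$ proves the factorization.

*Depth.* Each of $T$ and $\Lambda_1$ consists of $O(k)$ layers and at most $k$ shears by submatrices of distinct block rows of $\pm B$. Lemma B.1 gives $\sigma(B)=O(\sigma(A))$, which yields the first depth bound. Since $\mathrm{nnz}(B)\le2\,\mathrm{nnz}(A)$, applying Lemma B.2(i) to each shear yields the second.

*Spanning.* The entries of $T$ are polynomials in $\tau$. Summing (3) gives $d_i=\tau(A'x)_i-\tau D_0^2r+O(\tau^2)$. Thus
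$$T=\begin{bmatrix}I&0\\0&0\end{bmatrix}+\tau\begin{bmatrix}A'&*\\ *&-D_0^2\end{bmatrix}+O(\tau^2),\qquad\text{and so}\qquad\lim_{\tau\to0}\frac{T^2-T}{\tau}=A'\oplus D_0^2 .$$
For sufficiently small $\tau\ne0$, the matrix $(T^2-T)/\tau$ is therefore $(b,\lceil p/b\rceil)$-spanning. It is quadratic in $T$, so $T$ is $(b,2\lceil p/b\rceil)$-spanning. ∎

### D.2 Subtracting the identity

We use the following normal form (Brunovský, 1970; see also Sontag, 1998, Section 5.2).

> Suppose that $v$ has full column rank $b$ and that the columns of the matrices $T^jv$, $j\ge0$, span $\mathbb F^p$. Then there are a matrix $F$, an invertible $b\times b$ matrix $H$, and positive integers $\kappa_1,\dots,\kappa_b$ with the following property. If $Z=T+vF$ and $u_i$ is column $i$ of $vH$, then the vectors $Z^ju_i$, $0\le j<\kappa_i$, form a basis, and $Z^{\kappa_i}u_i=0$.

*Proof of Lemma D.2.* Take $F,H,Z$ as above. Since $Z$ is nilpotent, $Z-I$ is invertible, and
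$$T-I=(Z-I)\big(I-(Z-I)^{-1}vF\big).$$
The second factor has depth $\tilde O(b)$ by Lemma B.3(ii). It remains to implement $Z-I$.

*Step 1: The basis and its dual.* Write $X_{i,j}=Z^ju_i$, and let the row vectors $Y_{i,j}$ be the dual basis. The identity $Z^j-T^j=\sum_{l<j}T^lvFZ^{j-1-l}$ gives
$$Z^jvH=\sum_{l=0}^{j}T^lv\,\alpha_{j-l},\qquad\alpha_0=H,\quad\alpha_c=FZ^{c-1}vH\ \ (c\ge1).$$
This relation is block triangular with invertible diagonal blocks. Hence the columns of $Z^jv$, $j<m$, span $\mathbb F^p$, and so every $\kappa_i\le m$. Setting $\alpha_c=0$ for $c<0$, we obtain
$$X_{i,j}=\sum_{q=1}^b\sum_{l=0}^{m-1}T^lv_q\;\alpha_{j-l}[q,i].\tag{4}$$

For $j\ge1$ we have $Y_{i,j}Z=Y_{i,j-1}$. We also have $Y_{i,j}v=0$, because the columns of $v$ are combinations of the $X_{q,0}$. Therefore $Y_{i,j}T=Y_{i,j-1}$, and $Y_{i,j}=Y_{i,0}T^{-j}$.

The spanning condition for $T^\top$ lets us write $Y_{i,0}=\sum_q\sum_{0\le c<m}\beta_c[i,q]\,v_q^\top T^c$. Setting $\beta_c=0$ for all other $c$, we obtain
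$$Y_{i,j}=\sum_{q=1}^b\sum_{|l|<m}\beta_{j-l}[i,q]\;v_q^\top T^{-l}.\tag{5}$$
For fixed $i$ and $q$, the coefficients in (4), and those in (5), form Toeplitz matrices.

*Step 2: Shears by Krylov matrices.* Let $x$ be the register on which $T$ acts. Let $y,z$ be two further registers of length $h$, of which we use only as many coordinates as needed. Partition $\{1,\dots,b\}$ into $g$ groups of size at most $h/(2m)$.

For a group $\mathcal Q$, let $K_{\mathcal Q}$ have columns $T^lv_q$, where $q\in\mathcal Q$ and $0\le l<m$. Let $R_{\mathcal Q}$ have rows $v_q^\top T^{-l}$, where $q\in\mathcal Q$ and $|l|<m$. There are at most $h$ such columns and at most $h$ such rows.

To perform $x\mathrel{+}=K_{\mathcal Q}z$, carry out the following for each $l$ in increasing order:
$$x\leftarrow T^{-l}x;\qquad x\mathrel{+}=\sum_{q\in\mathcal Q}z_{q,l}v_q;\qquad x\leftarrow T^lx.$$
Adjacent powers of $T$ combine, leaving $O(m)$ applications of $T^{\pm1}$ and $O(m)$ shears by submatrices of $v$. To perform $z\mathrel{+}=R_{\mathcal Q}x$, replace the middle instruction by $z_{q,l}\mathrel{+}=v_q^\top x$ for all $q\in\mathcal Q$. Since $\mathrm{nnz}(v)\le N$, both operations have depth $\tilde O(m\,\mathsf d(T))$.

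*Step 3: Shears by parts of the basis.* For a group $\mathcal P$, let $X_{\mathcal P}$ collect the columns $X_{i,j}$, and $Y_{\mathcal P}$ the rows $Y_{i,j}$, with $i\in\mathcal P$. There are at most $h$ of each. By (4) and (5),
$$X_{\mathcal P}=\sum_{\mathcal Q}K_{\mathcal Q}\,\alpha_{\mathcal{QP}},\qquad Y_{\mathcal P}=\sum_{\mathcal Q}\beta_{\mathcal{PQ}}\,R_{\mathcal Q}.$$
Here $\alpha_{\mathcal{QP}}$ and $\beta_{\mathcal{PQ}}$ are arrays of $|\mathcal P||\mathcal Q|$ Toeplitz blocks with sides at most $2m$.

Apply (1) to each summand, with $z$ as the borrowed register. By Step 2 and Lemma B.2(ii), the shears $x\mathrel{+}=X_{\mathcal P}y$ and $y\mathrel{+}=Y_{\mathcal P}x$ have depth
$$\tilde O\big(gm\,\mathsf d(T)+|\mathcal P|\,bm/N\big).\tag{6}$$

*Step 4: Acting on one group.* Write $x=\sum_{\mathcal P}X_{\mathcal P}\xi_{\mathcal P}$. In these coordinates, $Z-I$ is a direct sum of invertible bidiagonal matrices $J_{\mathcal P}$. The shears of Step 3 become $\xi_{\mathcal P}\mathrel{+}=y$ and $y\mathrel{+}=\xi_{\mathcal P}$.

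The sequence
$$y\mathrel{+}=\xi_{\mathcal P};\qquad\xi_{\mathcal P}\mathrel{-}=y;\qquad y\mathrel{+}=\xi_{\mathcal P}$$
maps $(\xi_{\mathcal P},y)$ to $(-y,\xi_{\mathcal P})$. Now apply $J_{\mathcal P}$ to the register $y$, at depth $\tilde O(1)$ by Lemma B.3(i), and undo the sequence. The net effect is $\xi_{\mathcal P}\leftarrow J_{\mathcal P}\xi_{\mathcal P}$, with all other coordinates restored.

Doing this for every group implements $Z-I$. Summing (6) over the groups completes the proof. ∎

## E Lower Bounds Below Expansion Two

Both proofs use the following observation. Suppose a matrix-valued function is a product $RS$ of differentiable functions, and that $y^\top R=0$ and $Sx=0$ at some point. Then $y^\top RSx$ and its derivative both vanish there.

### E.1 Differentiable constructions

*Proof of Theorem 4.* Split every butterfly factor matrix into gates that act on two coordinates each. A cut in the sequence of gates writes $M(\theta)=R(\theta)S(\theta)$, where $S$ is $N\times n$ and $R$ is $n\times N$. At $\theta_0$ we have $RS=0$, so $\operatorname{rank}R+\operatorname{rank}S\le N$.

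At the input end, $S$ has rank $n$. At the output end, $R$ has rank $n$, so $S$ has rank at most $N-n<n$. Take the first cut at which $\operatorname{rank}S<n$. One gate lowers the rank by at most 2, so at this cut
$$\operatorname{rank}R\le N-(n-2)<n.$$
Choose nonzero $x,y$ with $Sx=0$ and $y^\top R=0$. The observation proves the first claim.

Suppose that an assignment as in the statement were differentiable at 0. Apply the first claim at $\theta_0=\theta(0)$. The chain rule gives $y^\top Ax=0$ for every Toeplitz $A$. Then every coefficient of $(\sum_iy_i\zeta^i)(\sum_jx_j\zeta^{-j})$ is zero. This is impossible for a product of nonzero Laurent polynomials. ∎

### E.2 Black-box constructions

A program in Theorem 3 need only be correct at $M$. The next lemma shows that it must be nearly correct on a large affine space.

**Lemma E.1.** *Let $M$ have algebraically independent entries, and let $\Phi$ be a program with $Q$ queries and $P$ parameters such that $\Phi(M)=M$. For every integer $r\ge1$ there is a subspace $\mathcal V$ of dimension at most $r(Q+1)$ such that*
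$$\operatorname{rank}(\Phi(X)-X)\le P/r+(Q+1)^2$$
*for every $X$ that agrees with $M$ on $\mathcal V$.*

*Proof of Theorem 3.* Note that $\delta\le1$. Suppose that $P+n(Q+1)\le\delta n^{3/2}/20$. With $r=\lceil\sqrt n\rceil$, this gives
$$1\le\mu:=\max\{r(Q+1),\ P/r+(Q+1)^2\}\le\delta n/10.$$
Take $\mathcal V$ from Lemma E.1, and choose a complement $\mathcal V'$. Let $X_0$ equal $M$ on $\mathcal V$ and zero on $\mathcal V'$. Then $\operatorname{rank}X_0\le\mu$ and $\operatorname{rank}\Phi(X_0)\le2\mu$.

Set the last $N-n$ rows of $G_Q$ to zero, which does not change $\Phi$. Factor each $G_j$ into matrices of corank at most 1. At $X_0$, each query factor has corank at most $\mu$. Every cut in the resulting product gives $\Phi(X)=R(X)S(X)$, with inner dimension $N$ and with $R,S$ polynomial in $X$.

As the cut moves from input to output, $\operatorname{rank}S(X_0)$ falls from $n$ to at most $2\mu$, in steps of at most $\mu$. At some cut, therefore,
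$$(1-\delta/2)n-\mu<\operatorname{rank}S(X_0)\le(1-\delta/2)n.$$
Sylvester's rank inequality then gives
$$\operatorname{rank}R(X_0)\le N+2\mu-\operatorname{rank}S(X_0)<(1-\delta/2)n+3\mu.$$
Hence the left kernel of $R(X_0)$ and the space $\ker S(X_0)\cap\mathcal V'$ both have dimension at least $\delta n/2-3\mu\ge2\mu$.

Put $k=\lfloor\mu\rfloor+1\le2\mu$. Let $Y$ consist of $k$ independent rows from the first space, and let $Z$ consist of $k$ independent columns from the second. Choose $\Delta$ that vanishes on $\mathcal V$ and satisfies $Y\Delta Z=I_k$. For $X=X_0+\tau\Delta$, we have
$$Y(\Phi(X)-X)Z=-\tau I_k+O(\tau^2).$$
For small $\tau\ne0$ this has rank $k>\mu$. Since $X$ agrees with $M$ on $\mathcal V$, this contradicts Lemma E.1.

For the upper bound, observe that a shear by a submatrix of $\pm M$ is one query. Count it as one step, like a layer. The matrices of Lemma D.1 and their inverses then take $O(k)$ steps, by the construction in Lemma B.1, where $k$ now denotes the number of blocks. The proof of Proposition 5 thus applies to the invertible matrix $M$ with $t=1/\varepsilon$. It uses $\tilde O(\varepsilon^{-3/2}\sqrt N)$ steps, each of which is a query or a layer with at most $2N$ weights. ∎

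*Proof of Lemma E.1.* Let $K_0$ be the field generated by the entries of the matrices $G_j,U_j,V_j$. The *run* of a matrix $X$ on an input $x$ consists of queries $q_0,\dots,q_Q$ and answers $a_j=Xq_j$. Here $q_0=x$, and for $j\ge1$, $q_j$ is the vector to which the $j$th query factor applies $X$.

Each $q_j$ is a fixed linear function of $x$ and the earlier answers. Likewise, $(\Phi(X)-X)x$ is a fixed linear function $\Psi(x,a_0,\dots,a_Q)$. These functions have coefficients in $K_0$ and do not depend on $X$.

*Step 1: A run with nearly independent answers.* Choose inputs $x_1,\dots,x_r$ whose entries, together with those of $M$, are algebraically independent over $\mathbb Q$. Run $M$ on them in order. Call a query *fresh* if it is outside the span of all preceding queries, including those of earlier runs.

Let $f_i$ be the number of fresh queries in run $i$. Let $K_i$ be generated over $K_{i-1}$ by the entries of $x_i$ and of the answers to these queries.

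By induction, all queries and answers in the first $i$ runs have entries in $K_i$. Indeed, a query that is not fresh is a unique linear combination of earlier fresh queries. The coefficients lie in the field generated by the entries of these vectors, and its answer is the same combination of their answers.

Define $\eta_i$ by
$$\operatorname{trdeg}(K_i/K_{i-1})=n(1+f_i)-\eta_i.$$
Complete the fresh queries to a basis using standard basis vectors. This shows that $M$ is determined over $K_r$ by $n(n-\sum_if_i)$ further scalars. Hence
$$n^2+rn\le P+\sum_i\big(n(1+f_i)-\eta_i\big)+n\Big(n-\sum_if_i\Big).$$
This simplifies to $\sum_i\eta_i\le P$. Fix a run $i$ with $\eta_i\le P/r$.

*Step 2: A linear space containing this run.* Let $\mathcal V$ be the span of the queries in the earlier runs, so that $\dim\mathcal V\le r(Q+1)$. The subspace $\Gamma=\{(q,Mq):q\in\mathcal V\}$ is defined over $K_{i-1}$.

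Let $\mathcal F$ be the set of indices of the fresh queries in run $i$. For each $j\notin\mathcal F$, there are scalars $c_{jl}$ such that this run satisfies
$$(q_j,a_j)-\sum_{l\in\mathcal F,\ l<j}c_{jl}(q_l,a_l)\in\Gamma.\tag{7}$$
Let $K$ be obtained by adjoining these scalars to $K_{i-1}$. There are at most $(Q+1)^2$ of them.

Keep the $c_{jl}$ fixed. Let $\mathcal Z$ be the set of all tuples $(x,a_0,\dots,a_Q)$ that satisfy (7) and $\Psi=0$, where the $q_j$ are given by their linear formulas. This is a linear space defined over $K$, and it contains run $i$. Its dimension is at least the transcendence degree over $K$ of any of its points. Therefore
$$\dim\mathcal Z\ge n(1+f_i)-P/r-(Q+1)^2.$$

*Step 3: Changing the matrix.* Let $X$ agree with $M$ on $\mathcal V$. Impose on $\mathcal Z$ the $nf_i$ linear equations $a_l=Xq_l$, $l\in\mathcal F$. The remaining space has dimension at least $n-P/r-(Q+1)^2$.

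On this space, (7) forces $a_j=Xq_j$ for $j\notin\mathcal F$ as well. Each of its tuples is thus the run of $X$ on the input $x$, and is determined by $x$. The equation $\Psi=0$ says that $(\Phi(X)-X)x=0$. So the kernel of $\Phi(X)-X$ has dimension at least $n-P/r-(Q+1)^2$. ∎
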